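# THE VALUE OF GAMBLING UNDER NONCONVEX PORTFOLIO CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We ask whether a risk-averse investor, whose portfolio proportions must lie in a nonconvex set $K$, can profit from a fair lottery on initial capital. For continuous semimartingale prices the answer is no: the value function for utility from terminal wealth, when finite, is concave for every Borel set $K$. Suppose next that prices have bounded jumps which cannot ruin the investor, that $K$ is compact, and that relative risk aversion is at most $\gamma$. Then no lottery is worth more than multiplication of the capital by $\exp(\gamma h^2/8)$, where $h$ measures the holes of $K$ against a single jump. This bound involves neither the horizon nor the number of jumps, and the constant $1/8$ is best possible. In Itô markets we also admit consumption and constraints with Lipschitz dependence on wealth. There the value function is concave whenever the support function of the constraint is concave in wealth. For deterministic, time-independent constraints that allow zero investment at zero wealth, this condition is also necessary for concavity in all markets and for all utilities.

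*Key words and phrases.* Nonconvex constraints, indirect utility, lotteries, support functions, coupling, duality.

**1. Introduction and summary.** This paper concerns the shape of the value function $V$ of an investor whose portfolio is confined to a set $K\subset\mathbb R^d$ which need not be convex. Limits on the number of stocks held, minimum positions and round lots all produce such sets. If $V$ is not concave, then the investor, although risk-averse, would like to gamble before trading. We ask whether this happens, and how much the gamble can be worth.

For convex $K$, Cvitanić and Karatzas (1992), hereafter CK, observe that $V$ is concave. They identify its conjugate with the value of a dual problem built from the support function of $-K$. Concavity holds because two admissible wealth processes can be pooled into a third. For nonconvex $K$ pooling is impossible, and $V$ is merely a supremum of concave functions. One then expects convex kinks. Indivisible choices are a classical explanation of gambling [Ng (1965)], and an irreversible one can induce gambling even in continuous time [Henderson and Hobson (2013)]. Nor can $K$ be replaced by its convex hull, since rapid switching between two portfolios averages their variances rather than their volatilities (Example 10.1).

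It turns out that, for continuous prices, *$V$ is concave whatever the set $K$* (Theorem 5.1). With jumps this fails, but the failures do not accumulate. Let $\hat V$ be the concave envelope of $V$. For utility from terminal wealth with relative risk aversion at most $\gamma$, compact $K$, and jumps as in Assumption 3.1, we prove

$$V(x)\le \hat V(x)\le V\big(e^{\gamma h^2/8}x\big).\tag{1.1}$$

The number $h$ is at most the size of the holes of $K$ times the relative size of one jump. Thus a lottery of any size is worth no more than the risk premium for one small bet. In discrete time, rounding the pooled portfolio to $K$ would cost such a premium at every date. Our construction pays it once.

Nonconvex constraints were treated by Hu, Imkeller and Müller (2005) for exponential, power and logarithmic utilities, and by Nutz (2012) for power utilities in semimartingale models. In those cases scaling determines the dependence of $V$ on wealth, so our question does not arise. Gerhold and Krühner (2018) study arbitrage and hedging with integer holdings. For unconstrained incomplete markets, Kramkov and Sîrbu (2006) transfer bounds on relative risk aversion from the utility to $V$. Theorem 5.1 does so for arbitrary $K$ when prices are continuous.

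The closest earlier result known to us is Proposition 3.1 of Miao (2026). It proves, by the maximum principle, convexity of the minimal cost for a scalar diffusion with finitely many actions. The coefficients there are deterministic, state-independent and uniformly elliptic, and the terminal cost is smooth and uniformly convex. Convexity is also known to survive discrete decisions in queueing models [Koole (2006)]. Our arguments require no Markov structure or smoothness, and we know of no earlier form of (1.1).

We borrow several ideas. Exchanging paths when they meet is the device of Hobson (1998). The number $h$ is modelled on the inner radius in the Shapley–Folkman theorem of Starr (1969). The condition of Section 8 is a relative of Arrow's concavity condition on the maximized Hamiltonian [Arrow and Kurz (1970)].

Sections 2–4 describe the market, the constraint and the preferences, and Section 5 deals with continuous prices. The principal result is Theorem 6.1, which establishes (1.1); its constant is shown to be sharp in Section 7. Section 8 returns to the Itô market of CK, with consumption, and shows that concavity under wealth-dependent constraints is governed by the support function. The longer half of that proof is in the Appendix. Section 9 deduces a duality formula, and Section 10 gives examples. The existence of optimal portfolios is neither assumed nor asserted.

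**2. The model.** We work on a finite horizon $[0,T]$, on a filtered probability space $(\Omega,\mathscr F,\{\mathscr F_t\},P)$ satisfying the usual conditions. There are $d$ assets, with prices

$$dP_i(t)=P_i(t-)\,dR_i(t),\qquad i=1,\dots,d,$$

where $R=(R_1,\dots,R_d)^*$ is a semimartingale and $R(0)=0$. Discrete-time models correspond to piecewise constant $R$. Let $K\subset\mathbb R^d$ be a nonempty Borel set.

2.1 DEFINITION. A *portfolio* is a predictable, $R$-integrable, $K$-valued process $\pi$ with $1+\pi^*\Delta R>0$. From initial capital $x>0$ it generates the wealth $xY^\pi$, where $Y^\pi=\mathscr E(\int\pi^*dR)$ is the stochastic exponential.

Passing from one portfolio to another at a stopping time yields a portfolio. A bond with a random interest rate may be counted among the assets. The market of CK is obtained in this way, with $d+1$ assets and with $K$ replaced by $\{(1-\mathbf 1^*\pi,\pi):\pi\in K\}$.

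**3. Constraint sets and their holes.** The following assumption is used only in this section and in Sections 6 and 7.

3.1 ASSUMPTION. The set $K$ is compact. There is a compact set $\mathscr J\subset\mathbb R^d$, containing $0$ and almost surely all the jumps of $R$, such that $1+\pi^*z>0$ for all $(\pi,z)\in K\times\mathscr J$.

3.2 DEFINITION. The *spread* of a set $S\subset K$ and the *hole size* of $K$ are, respectively,

$$s(S)\triangleq\sup_{\pi,\pi'\in S,\ z\in\mathscr J}\log\frac{1+\pi^*z}{1+\pi'^*z},\qquad h\triangleq\sup_{\pi\in\operatorname{conv}K}\ \inf\{s(S):S\subset K,\ \pi\in\operatorname{conv}S\}.$$

3.3 REMARK. We have $h=0$ if $K$ is convex, and also if $\mathscr J=\{0\}$. More generally, suppose that every point of $\operatorname{conv}K$ lies in the convex hull of a subset of $K$ with diameter at most $\rho$. If $\|z\|\le j(1+\pi^*z)$ on $K\times\mathscr J$, then $h\le\rho j$.

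3.4 LEMMA. *There is a constant $C$ such that, for every $M\in\mathbb N$, there are Borel maps $g_1,\dots,g_M:\operatorname{conv}K\to K$ with*

$$s(\{g_1(\pi),\dots,g_M(\pi)\})\le h,\qquad\Big\|\frac1M\sum_{l=1}^Mg_l(\pi)-\pi\Big\|\le\frac CM .\tag{3.1}$$

PROOF. Consider the tuples $(p_0,\dots,p_d,v_0,\dots,v_d)$ in which $p$ is a probability vector, the $v_i$ belong to $K$, and $s(\{v_0,\dots,v_d\})\le h$. They form a compact set, because the spread is continuous in $(v_0,\dots,v_d)$. By Carathéodory's theorem and compactness, the barycenter $\sum p_iv_i$ maps this set onto $\operatorname{conv}K$. The lexicographically smallest preimage is a Borel right inverse. Round $p_1,\dots,p_d$ down to multiples of $1/M$, give the remainder to $p_0$, and list each $v_i$ with the corresponding multiplicity. □

**4. Utility functions and the value function.** By a *utility function* we mean a nondecreasing concave function $U:(0,\infty)\to\mathbb R$. Set

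$$V(x)\triangleq\sup_\pi EU\big(xY^\pi(T)\big),\tag{4.1}$$

where an expectation is $-\infty$ if the negative part of its argument is not integrable. This function is nondecreasing.

4.1 ASSUMPTION. The function (4.1) is finite on $(0,\infty)$.

This assumption is in force whenever (4.1) is considered. An investor with access to fair lotteries at time zero obtains the least concave majorant of $V$, namely

$$\hat V(x)=\sup\{(1-\alpha)V(x_0)+\alpha V(x_1):\ x_0,x_1>0,\ 0<\alpha<1,\ (1-\alpha)x_0+\alpha x_1=x\}.$$

For $\gamma\ge0$ let $u_\gamma(x)=x^{1-\gamma}/(1-\gamma)$, with $u_1=\log$. We say that $U$ has *relative risk aversion at most* (respectively, *at least*) $\gamma$ if $U=f\circ u_\gamma$ with $f$ convex (respectively, concave). Equivalently, $x^\gamma U'(x)$ is nondecreasing (respectively, nonincreasing), where $U'$ is the right derivative. Condition (5.8) of CK is the upper bound $\gamma=1$.

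4.2 LEMMA. *Let $U$ have relative risk aversion at most $\gamma$.*

(i) *For each $c>0$ there is $C$ such that $|U(cx)|\le C(1+|U(x)|)$ for all $x$.*

(ii) *$V$ is a convex function of $u_\gamma$. In particular, it is continuous.*

(iii) *If $E\xi=1$ and $\xi$ takes values in an interval $[a,ae^k]$ with $a>0$, then*

$$EU\big(e^{\gamma k^2/8}\xi z\big)\ge U(z),\qquad z>0 .$$

PROOF. For (i), integrate $U'(cs)\le\max(1,c^{-\gamma})U'(s)$ between $1$ and $x$. It follows that the class of portfolios with integrable utility does not depend on $x$. Since $u_\gamma(xY)$ is an affine function of $u_\gamma(x)$, we obtain (ii).

For (iii) we use the variance bound of Hoeffding (1963). The function $\Lambda(p)=\log E\xi^p$ satisfies $\Lambda(0)=\Lambda(1)=0$. Also $0\le\Lambda''\le k^2/4$, because $\Lambda''$ is the variance of $\log\xi$ under a tilted measure. Define $m$ by $u_\gamma(m)=Eu_\gamma(\xi)$. Then

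$$-\log m=\int_0^1\big[\Lambda'(s)-\Lambda'((1-\gamma)s)\big]\,ds\le\frac{\gamma k^2}8 .$$

Jensen's inequality for $f$ gives $EU(\lambda\xi z)\ge U(\lambda mz)$ for every $\lambda>0$, and (iii) follows. □

**5. Continuous prices.** In the absence of jumps, one exchange of portfolios does the work that pooling does for convex $K$.

5.1 THEOREM. *Let $R$ be continuous, $K$ any nonempty Borel set, and $U$ any utility function for which $V$ is finite. Then $V$ is concave. If $U$ has relative risk aversion at least $\gamma_0$, then so does $V$. If in addition $U$ has relative risk aversion at most $\gamma$, then $V$ has a locally Lipschitz derivative, and*

$$\gamma_0V'(x)\le-xV''(x)\le\gamma V'(x)\quad\text{for a.e. }x.$$

PROOF. Let $p\ne0$, and suppose that $U$ is a concave function of $x^p$. We show that $V$ is too.

Take $x_0<x_1$ and wealth processes $X_i=x_iY^{\pi_i}$ with $U(X_i(T))$ integrable. Put

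$$k=\sqrt{x_1/x_0},\qquad w=\frac1{1+k^p},\qquad\tau=\inf\{t\le T:X_1(t)=kX_0(t)\},$$

with $\inf\varnothing=\infty$. Start two investors from $x=\sqrt{x_0x_1}$. The first follows $\pi_0$ until $\tau$ and $\pi_1$ afterwards, and the second does the opposite. Call their wealth processes $X'$ and $X''$.

Before $\tau$ we have $X_1>kX_0$, by continuity. Hence $X'=kX_0$ and $X''=X_1/k$ both lie between $X_0$ and $X_1$. From $\tau$ on, $X'=X_1$ and $X''=X_0$. At all times,

$$w(X')^p+(1-w)(X'')^p=(1-w)X_0^p+wX_1^p .\tag{5.1}$$

A concave function lies above its chords, so

$$wU(X'(T))+(1-w)U(X''(T))\ge(1-w)U(X_0(T))+wU(X_1(T)).$$

Taking expectations and suprema gives $V(x)\ge(1-w)V(x_0)+wV(x_1)$.

Let $\ell$ be the affine function of $x^p$ that agrees with $V$ at $x_0$ and $x_1$. By (5.1) at time zero, we have shown that $V\ge\ell$ at $\sqrt{x_0x_1}$. Repeating the argument on subintervals gives $V\ge\ell$ on a dense subset of $[x_0,x_1]$. Monotonicity of $V$ extends this to the whole interval, which proves the claim.

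The choice $p=1$ gives concavity. The choice $p=1-\gamma_0$ gives the second assertion for $\gamma_0\ne1$. For $\gamma_0=1$, we find that $x^{\gamma'}V'(x)$ is nonincreasing for every $\gamma'<1$, and let $\gamma'\uparrow1$. Finally, under the upper bound on risk aversion, $x^\gamma V'(x)$ is nondecreasing by Lemma 4.2(ii). Since $x^{\gamma_0}V'(x)$ is nonincreasing, the last assertion follows. □

**6. Markets with jumps.** When prices jump, the processes of the preceding proof can cross without meeting, and concavity may be lost. The next result bounds the loss.

6.1 THEOREM. *Under Assumptions* 3.1 *and* 4.1, *let $U$ have relative risk aversion at most $\gamma$. Then*

$$\hat V(x)\le V\big(e^{\gamma h^2/8}x\big),\qquad x>0 .$$

The idea is to track a pool of two given wealth processes by choosing at random among nearby points of $K$. A tracking error is not written off as a loss. Instead, it is absorbed by changing the weights of the pool, which then form a martingale. Only when a weight reaches $0$ or $1$ does part of the error remain. At that moment the investor adopts one of the two given portfolios for good, so the remainder occurs once. The following lemma describes a single change of weights.

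6.2 LEMMA. *Let $z_0,z_1>0$ and $0<\alpha<1$, and put $z(a)=(1-a)z_0+az_1$. Let $y_1,\dots,y_M>0$ have average $z(\alpha)$, and let $l$ be uniform on $\{1,\dots,M\}$. Given $l$, one can draw $\alpha'\in[0,1]$ from a finitely supported law, Borel in the data, so that*

$$E\alpha'=\alpha,\qquad E[y_l\mid\alpha']=z(\alpha'),\qquad y_l=z(\alpha')\ \text{ on }\{0<\alpha'<1\}.\tag{6.1}$$

*On $\{0<\alpha'<1\}$, the value of $\alpha'$ is determined by $l$ and the data.*

PROOF. If $z_0=z_1$, take $\alpha'\in\{0,1\}$ with mean $\alpha$, independent of $l$. Otherwise define $\beta$ by $z(\beta)=y_l$, so that $E\beta=\alpha$.

We use the decomposition familiar from Skorokhod embedding. Apart from a possible atom at $\alpha$, the law of $\beta$ is a mixture of the laws with mean $\alpha$ on pairs $\{b,b'\}$, where $b<\alpha<b'$. The weights are

$$(b'-b)\,P(\beta=b)\,P(\beta=b')\big/E(\beta-\alpha)^+ .$$

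On the atom, put $\alpha'=\alpha$. In the component $\{b,b'\}$, first draw $\alpha'\in\{b\vee0,\ b'\wedge1\}$ with mean $\alpha$. Then draw $\beta\in\{b,b'\}$ with conditional mean $\alpha'$.

This gives $\beta$ its correct law. Moreover $E[\beta\mid\alpha']=\alpha'$, and $\beta=\alpha'$ whenever $0<\alpha'<1$. Bayes' rule supplies the law of $\alpha'$ given $\beta$, and all the probabilities involved are Borel functions of the data. □

PROOF OF THEOREM 6.1. Let $x=(1-\alpha)x_0+\alpha x_1$ with $0<\alpha<1$. Let $X_i=x_iY^{\pi_i}$ be wealth processes with $U(X_i(T))$ integrable. It suffices to prove

$$V\big(e^{\gamma h^2/8}x\big)\ge(1-\alpha)EU(X_0(T))+\alpha EU(X_1(T)).\tag{6.2}$$

For $a\in[0,1]$, the pool $Z(t,a)=(1-a)X_0(t)+aX_1(t)$ is generated by the proportions

$$\hat\pi(t,a)=\frac{(1-a)X_0(t-)\pi_0(t)+aX_1(t-)\pi_1(t)}{Z(t-,a)}\in\operatorname{conv}K.$$

Fix $M\in\mathbb N$. All draws below are made from a sequence $\upsilon$ of independent uniform variables on an auxiliary space, with expectation $E'$. Constants $c,C>0$ may change from line to line, but do not depend on $M$ or $\upsilon$.

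STEP 1. *Construction.* Put $\tau_0=0$ and $\alpha_0=\alpha$. Stage $k$ takes place if $\tau_k<T$ and $0<\alpha_k<1$. For $t\ge\tau_k$, let $G_l(t)$ be the wealth obtained from one unit at time $\tau_k$ by following $g_l(\hat\pi(\cdot,\alpha_k))$. Set $\bar G=M^{-1}\sum_lG_l$ and

$$\tau_{k+1}=T\wedge\inf\{t>\tau_k:\ \max_lG_l(t)\ge e^{1/M}\min_lG_l(t)\}.$$

By (3.1), for $\tau_k<t\le\tau_{k+1}$ and all $l,l'$,

$$G_l(t-)\le e^{1/M}G_{l'}(t-),\qquad G_l(t)\le e^{h+1/M}G_{l'}(t).\tag{6.3}$$

The investor draws a uniform index $l_k$ and holds $g_{l_k}(\hat\pi(\cdot,\alpha_k))$ on $(\tau_k,\tau_{k+1}]$. Note that $\tau_{k+1}$ and the family $(G_l)$ do not depend on $l_k$. At time $\tau_{k+1}$, the new weight $\alpha_{k+1}$ is drawn as in Lemma 6.2, with old weight $\alpha_k$, index $l_k$ and

$$z_i=X_i(\tau_{k+1}),\qquad y_l=Z(\tau_{k+1},\alpha_k)\,G_l(\tau_{k+1})/\bar G(\tau_{k+1}).$$

Let $N$ be the first $k$ with $\tau_k=T$ or $\alpha_k\in\{0,1\}$. If $\tau_N<T$, the investor follows $\pi_{\alpha_N}$ on $(\tau_N,T]$.

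For each $\upsilon$, we have $N<\infty$ a.s. To see this, for each $l$ paste together the processes $g_l(\hat\pi(\cdot,\alpha_k))$ of all stages, using $\pi_0$ outside the stages. This gives $M$ portfolios, whose log-wealths are càdlàg on $[0,T]$. Every stage that ends before $T$ changes one of their pairwise differences by at least $1/M$. That can happen only finitely often.

Thus, for each fixed $\upsilon$, we have a portfolio in the sense of Definition 2.1. Denote its wealth from $x$ by $X$. By the last assertion of Lemma 6.2, the processes used in stage $k$ are determined by the word $(l_0,\dots,l_{k-1})$. Only countably many stochastic integrals therefore occur. Once versions of these are fixed, all our quantities are jointly measurable in $(\omega,\upsilon)$.

STEP 2. *A pathwise inequality.* Define $D(0)=1$ and

$$D(t)=D(\tau_k)\,\bar G(t)\,\frac{Z(\tau_k,\alpha_k)}{Z(t,\alpha_k)},\qquad\tau_k\le t\le\tau_{k+1},$$

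and keep $D$ constant after $\tau_N$. By induction on $k$ and the last identity in (6.1),

$$X(t)=D(t)\,Z(t,\alpha_k)\,G_{l_k}(t)/\bar G(t),\qquad\tau_k\le t\le\tau_{k+1}.\tag{6.4}$$

Let $\xi_k=y_{l_k}/Z(\tau_{k+1},\alpha_{k+1})$, formed in stage $k$, and put $\xi=\xi_{N-1}$. Then

$$X(T)=D(T)\,\xi\,Z(T,\alpha_N).\tag{6.5}$$

Now fix $\omega$ outside a null set, and regard only $\upsilon$ as random. By (6.1), the sequence $(\alpha_{k\wedge N})$ is a bounded martingale, so $E'\alpha_N=\alpha$.

On $\{N>k\}$, condition on the draws preceding stage $k$ and on $\alpha_{k+1}$. These determine whether $N=k+1$, and in that case they determine $Z(T,\alpha_N)$. Under this conditioning $\xi_k$ has mean one, by (6.1). Its values differ by a factor of at most $e^{h+1/M}$, by (6.3). Set $\lambda_M=\exp\{\gamma(h+1/M)^2/8\}$. Apply Lemma 4.2(iii) on each event $\{N=k+1\}$, sum over $k$, and use the concavity of $U$ to get

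$$E'U\big(\lambda_M\xi Z(T,\alpha_N)\big)\ge E'U\big(Z(T,\alpha_N)\big)\ge(1-\alpha)U(X_0(T))+\alpha U(X_1(T)).\tag{6.6}$$

STEP 3. *The factor $D$ is close to one.* Fix $\upsilon$. In stage $k$, put

$$\hat\pi(t)=\hat\pi(t,\alpha_k),\qquad\tilde\pi(t)=\frac{\sum_lG_l(t-)\,g_l(\hat\pi(t))}{\sum_lG_l(t-)},$$

and let both processes equal $\pi_0$ after $\tau_N$. Then $D=Y^{\tilde\pi}/Y^{\hat\pi}$, and $\|\tilde\pi-\hat\pi\|\le C/M$ by (3.1) and (6.3).

On $\operatorname{conv}K\times\mathscr J$, the quantity $1+\pi^*z$ is bounded and bounded away from zero. On the corresponding range of $s=\pi^*z$, the derivative of $\log(1+s)-s$ is at most $C|s|$ in absolute value. The formula for the stochastic exponential therefore gives

$$\Big|\log D(t)-\int_0^t(\tilde\pi-\hat\pi)^*dR\Big|\le\frac CM\sum_{i=1}^d[R_i,R_i](T).$$

Since $R$ is a semimartingale, the variables $\sup_t|\int_0^tH^*dR|$, with $H$ predictable and $\|H\|\le1$, are bounded in probability [see Protter (2005)]. Fix $\eta\in(0,1)$ and let $B_\upsilon=\{\inf_tD(t)<e^{-\eta}\}$. We conclude that

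$$\lim_{M\to\infty}\ \sup_\upsilon P(B_\upsilon)=0.\tag{6.7}$$

STEP 4. *Conclusion.* We modify the portfolio on $B_\upsilon$. Let $\rho=\inf\{t:D(t)<e^{-\eta}\}$. On $B_\upsilon$ we have $\rho\le\tau_N$, and $D(\rho)\ge c$ because $\log D$ has bounded jumps. Hence $X(\rho)\ge c\min_iX_i(\rho)$, by (6.3) and (6.4).

After $\rho$, let the investor follow the portfolio $\pi_i$ for which $X_i(\rho)$ is smaller. The modified wealth $X'$ satisfies $X'(T)\ge c\min_iX_i(T)$ on $B_\upsilon$, and equals $X$ off $B_\upsilon$. Also, $\lambda_M\xi Z(T,\alpha_N)$ lies between $c\min_iX_i(T)$ and $C\max_iX_i(T)$. In view of (6.5),

$$U\big(e^\eta\lambda_MX'(T)\big)\ge U\big(\lambda_M\xi Z(T,\alpha_N)\big)-\Theta1_{B_\upsilon},$$

where

$$\Theta=U\big(C\max_iX_i(T)\big)-U\big(c\min_iX_i(T)\big)$$

is integrable by Lemma 4.2(i).

For every $\upsilon$, the expectation of the left-hand side is at most $V(e^\eta\lambda_Mx)$. Averaging over $\upsilon$, and using Fubini's theorem and (6.6), we obtain

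$$V(e^\eta\lambda_Mx)\ge(1-\alpha)EU(X_0(T))+\alpha EU(X_1(T))-\sup_\upsilon E[\Theta1_{B_\upsilon}].$$

Let $M\to\infty$ and then $\eta\downarrow0$. By (6.7) and the continuity of $V$, this proves (6.2). □

**7. Sharpness of the constant.** The bound cannot be improved, even for an investor who must be entirely in the bond or entirely in one stock.

7.1 THEOREM. *Let $\gamma>0$ and $0\le\kappa<1/8$. For every sufficiently small $h>0$ there are a finite binomial market, a two-point set $K$ with hole size $h$, a utility function with relative risk aversion at most $\gamma$, and $x>0$ such that*

$$\hat V(x)>V\big(e^{\kappa\gamma h^2}x\big).$$

PROOF. Take $h\le1$ and put $J=e^h$. Let $U=u_\gamma$ on $(0,e]$, continued linearly beyond $e$ with slope $b=e^{-\gamma}$. Let $\ell$ be the affine function that agrees with $U$ at $1$ and $J$, and let $\ell'$ be its slope. By concavity, $U\le\ell$ outside $(1,J)$.

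Under a probability $Q$, let $S_0=1,S_1,\dots,S_n$ be a martingale with $S_{k+1}/S_k\in\{J,1/J\}$. Let $H$ be the event that $S$ visits $1/J$. Since $\log S$ is a random walk with negative drift, $Q(H)\to1$ as $n\to\infty$.

Up to date $n$, the bond has price $1$ and the stock has price $S$. At the final date $n+1$, both prices are unchanged on $H$, and both are multiplied by $L=eJ^n$ on $H^c$. Take $K=\{(1,0),(0,1)\}$, and let $\mathscr J$ consist of $0$ and the possible jumps. The hole size is $h$.

Define $P$ by $dP/dQ=c$ on $H$ and $dP/dQ=c\ell'/(bL)$ on $H^c$, where $c$ is the normalizing constant. Every wealth process $X$ is a $Q$-martingale up to date $n$. If it starts from $x\ge1$, its terminal value on $H^c$ lies where $U$ is linear. Consequently,

$$EU(X_{n+1})=c'+c\,\big\{\ell(x)+E_Q[(U-\ell)(X_n)1_H]\big\},$$

where $c'$ depends neither on $x$ nor on the portfolio. Write $v=(V-c')/c$, and let $\hat v$ be its concave envelope.

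From initial capital $J$, the wealth $X_n$ is an integer power of $J$. Hence $v(J)\le\ell(J)$.

Let $z=\sqrt J$ and $\varepsilon=(U-\ell)(z)$. From capital $z$, hold the bond. From capital $Jz$, hold the stock until $S=1/J$, and then hold the bond. In both cases $X_n=z$ on $H$. Therefore

$$\hat v(x)\ge\ell(x)+Q(H)\varepsilon,\qquad z\le x\le Jz.$$

Take $x=Je^{-\kappa\gamma h^2}$, which lies in this interval for small $h$. As $h\downarrow0$,

$$\ell(J)-\ell(x)=\kappa\gamma h^2+o(h^2),\qquad\varepsilon=\gamma h^2/8+o(h^2).$$

For small $h$, and then large $n$, we get $\hat v(x)>\ell(J)\ge v(J)$. □

**8. Consumption and wealth-dependent constraints.** Let $\{\mathscr F_t\}$ now be the augmented filtration of a $d$-dimensional Brownian motion $W$. As in CK, there are a bond with interest rate $r$ and $d$ stocks with volatility matrix $\sigma$ and appreciation rates $r\mathbf 1+\sigma\theta$. We assume that these processes are progressively measurable and that

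$$\int_0^T\big(|r|+\|\theta\|^2\big)\,dt+\sup_t\|\sigma(t)\|<\infty\quad\text{a.s.}$$

Put $W_0=W+\int\theta\,dt$.

At wealth $x\ge0$, the vector of *amounts* invested in the stocks must belong to $\{\phi(t,x,a):a\in A\}$. Here $A$ is a separable metric space. The random field $\phi$ is progressively measurable for each $(x,a)$, continuous in $a$, and satisfies

$$\|\phi(t,0,a)\|\le L(t),\qquad\|\phi(t,x,a)-\phi(t,x',a)\|\le L(t)|x-x'|,\tag{8.1}$$

for a progressively measurable $L$ with $\int_0^TL^2\,dt<\infty$ a.s. For $x<0$ we set $\phi(t,x,a)=\phi(t,0,a)$.

A *policy* is a progressively measurable pair $(a,c)$, with $a$ in $A$, $c\ge0$ and $\int_0^Tc\,dt<\infty$. Its wealth is the unique solution of the Lipschitz equation

$$dX=(rX-c)\,dt+\phi(t,X,a)^*\sigma\,dW_0,\qquad X(0)=x.\tag{8.2}$$

The difference of two solutions with the same $a$ satisfies a linear equation. It follows that $X$ increases with $x$ and decreases with $c$.

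Let $U_1(t,\cdot)$ and $U_2$ be utility functions, extended to $0$ by their limits, with $U_1$ jointly measurable. A policy is *admissible* if $X\ge0$ and $E[\int_0^TU_1^-(t,c)\,dt+U_2^-(X(T))]<\infty$. In this section,

$$V(x)\triangleq\sup E\Big[\int_0^TU_1(t,c(t))\,dt+U_2(X(T))\Big]\tag{8.3}$$

over admissible policies, with $\sup\varnothing=-\infty$. With the sign convention of CK, the support function of the constraint is

$$\delta(t,x,\nu)\triangleq\sup_{a\in A}\big(-\nu^*\phi(t,x,a)\big),\qquad\nu\in\mathbb R^d.$$

8.1 THEOREM. (i) *Assume* (8.1) *and $V<\infty$. If $\delta(t,\cdot,\nu)$ is concave on $[0,\infty)$ for all $(t,\omega,\nu)$, then $V$ is concave.*

(ii) *Conversely, let $\phi=\phi(x,a)$ be deterministic and time-independent, with $L$ constant and $\phi(0,a_\circ)=0$ for some $a_\circ\in A$. Suppose that $\delta(\cdot,\nu)$ is not concave for some $\nu$. Then there are $T>0$ and $p\in(0,1)$ such that $V$ is not concave for $r=0$, $\sigma=I$, $\theta=-\nu$, $U_1=0$ and $U_2(x)=x^p$.*

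The function $V$ depends on the constraint sets themselves. By Theorem 8.1, whether it is always concave depends only on their convex hulls.

PROOF. Part (i) is proved in the Appendix. For (ii), let $V_p$ denote the value for $U_2(x)=x^p$, where $0<p\le1$, and fix $x>0$. Without consumption, $E\sup_{t\le T}|X(t)-x|^2=O(T)$ as $T\downarrow0$, uniformly in the control. Since consumption lowers wealth, (8.1) and (8.2) give

$$V_1(x)\le x+T\delta(x,\nu)+O(T^{3/2}).$$

For the reverse inequality, consume nothing and use a constant $a$ with $-\nu^*\phi(x,a)\ge\delta(x,\nu)-\sqrt T$. Switch to $a_\circ$ if wealth reaches zero, an event of probability $O(T)$. This shows that

$$V_1(x)=x+T\delta(x,\nu)+O(T^{3/2}).$$

The continuous function $\delta(\cdot,\nu)$ violates the concavity inequality at three positive points. For small $T$, so does $V_1$. Finally, $\sup_{y\ge0}|y^p-y|/(1+y^2)\to0$ as $p\uparrow1$, and second moments of admissible wealths from a given $x$ are uniformly bounded. Thus $V_p\to V_1$ pointwise, and the violation persists for $p$ near $1$. □

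8.2 COROLLARY. *Let $K$ be any nonempty Borel set. Require either the proportions of wealth, or the numbers of shares, to be a progressively measurable $K$-valued process with square-integrable paths. Then the corresponding value function* (8.3), *if less than $+\infty$ everywhere, is concave.*

PROOF. Given two admissible policies from capitals $x_0$ and $x_1$, take $A=\{0,1\}$. In the first case let $\phi(t,x,i)=x\pi_i(t)$, where $\pi_i$ are the proportions of policy $i$. In the second case let $\phi(t,x,i)$ be the vector of amounts invested by policy $i$.

Then (8.1) holds, and $\delta$ is linear or constant in $x$. The value of this smaller problem is concave by Theorem 8.1(i). It is at most $V$, and at $x_i$ it is at least the expected utility of policy $i$. Now take suprema over the two policies. □

**9. A dual problem.** Consider problem (4.1) in the market of Section 8, with proportions in a Borel set $K$ and $\sup_t\|\sigma^{-1}(t)\|<\infty$ a.s. Let $U$ be of class $C^1$, with $U'>0$, $U'(0+)=\infty$, $U'(\infty)=0$ and bounded relative risk aversion. Write $\tilde U(y)=\sup_{x>0}[U(x)-xy]$. For a portfolio $\pi$ and a progressively measurable $\nu$ with square-integrable paths, put

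$$H_{\nu,\pi}=\exp\Big\{-\int_0^T(r-\pi^*\nu)\,dt\Big\}\ \mathscr E\Big(-\int(\theta+\sigma^{-1}\nu)^*dW\Big)(T).$$

The dual problem of CK has $\sup_{\pi\in K}(-\pi^*\nu)$ in place of $-\pi^*\nu$, and so it sees only the closed convex hull of $K$. For general $K$ we take the supremum last:

$$\tilde V(y)\triangleq\sup_\pi\inf_\nu E\tilde U(yH_{\nu,\pi}).$$

Here $\pi$ ranges over the portfolios for which $U(Y^\pi(T))$ is integrable.

9.1 PROPOSITION. *Under these assumptions and Assumption* 4.1,

$$\tilde V(y)=\sup_{x>0}[V(x)-xy],\qquad V(x)=\inf_{y>0}[\tilde V(y)+xy].$$

PROOF. Fix $\pi$, and write $Y=Y^\pi(T)$ and $F(x)=EU(xY)$. By Itô's rule,

$$H_{\nu,\pi}Y=\mathscr E\Big(\int(\sigma^*\pi-\theta-\sigma^{-1}\nu)^*dW\Big)(T).$$

This variable has mean at most one, so $E\tilde U(yH_{\nu,\pi})\ge F(x)-xy$ for all $x$. By martingale representation, every positive $\mathscr F_T$-measurable variable with mean one arises from some $\nu$.

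The concave function $F$ is finite by Lemma 4.2(i). Its derivative $E[YU'(xY)]$ is continuous and decreases from $\infty$ to $0$. Choose $x$ with $F'(x)=y$, and then $\nu$ with $H_{\nu,\pi}Y=YU'(xY)/y$. This gives equality, so

$$\inf_\nu E\tilde U(yH_{\nu,\pi})=\sup_{x>0}[F(x)-xy].$$

Taking the supremum over $\pi$ proves the first formula. The second follows from it because $V$ is nondecreasing and, by Theorem 5.1, concave. □

**10. Examples.** All three examples are set in the market of Section 8.

10.1 EXAMPLE. *Holes are costly.* Let $d=1$, $r=0$, $\sigma=1$, $\theta=1/2$ and $U=\log$. The growth rate $(\pi-\pi^2)/2$ vanishes on $K=\{0,1\}$, so (4.1) gives $V(x)=\log x$. For $K=[0,1]$ the value is $\log x+T/8$. The cost of the hole grows without bound with the horizon, although lotteries are worthless.

10.2 EXAMPLE. *Indivisibilities.* Corollary 8.2 applies when at most $k$ stocks may be held, when each position must be zero or at least five percent of wealth, and when share holdings must lie in $\mathbb Z^d$. In the last case no scaling argument is available, even for logarithmic utility. Note that the bond holding is restricted there only by the requirement $X\ge0$.

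10.3 EXAMPLE. *Convex sets can induce gambling.* Let $d=1$, and allow only wealth in excess of one unit to be put in the stock: $\phi(x,a)=a(x-1)^+$, with $0\le a\le1$. Each constraint set is an interval, but $\delta(x,\nu)=\nu^-(x-1)^+$ is not concave in $x$ for $\nu<0$. By Theorem 8.1(ii), some investor with power utility in a Black–Scholes market strictly prefers a fair lottery. Convexity of the individual constraint sets is thus neither necessary nor sufficient for concavity of $V$.

## APPENDIX

We prove Theorem 8.1(i). Let $x_0<x_1$ and $x=(1-\alpha_0)x_0+\alpha_0x_1$, with $0<\alpha_0<1$. Let $(a_i,c_i)$ be admissible from $x_i$, with wealth $X_i$ and amounts $u_i=\phi(t,X_i,a_i)$. Since $V<\infty$, the variables $\int_0^T|U_1(t,c_i)|\,dt+|U_2(X_i(T))|$ are integrable. The continuation utilities

$$v_i(t)=E\Big[\int_t^TU_1(s,c_i(s))\,ds+U_2(X_i(T))\,\Big|\,\mathscr F_t\Big]$$

are therefore continuous and of class D. By martingale representation,

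$$dv_i=-U_1(t,c_i)\,dt+\psi_i^*dW.$$

It suffices to show that $V(x)\ge(1-\alpha_0)v_0(0)+\alpha_0v_1(0)$.

STEP 1. *Coalescence.* Let $\zeta$ be the first time at which $X_0=X_1$, with $\zeta=\infty$ if there is none. After $\zeta$, let both investors use the policy with the larger $v_i(\zeta)$. This preserves admissibility and lowers neither expected utility. We may therefore assume that $v_0(\zeta)=v_1(\zeta)$ on $\{\zeta\le T\}$, and that $G=X_1-X_0$ is positive before $\zeta$ and zero afterwards.

STEP 2. *The drift along the chord.* For a third policy, with wealth $X$ and amounts $u$, write before $\zeta$

$$\alpha=(X-X_0)/G,\qquad\bar u=(1-\alpha)u_0+\alpha u_1.$$

Suppose that it consumes at the rate

$$c=(1-\alpha)c_0+\alpha c_1.\tag{A.1}$$

Then $d(X-X_0)=\alpha\,dG+(u-\bar u)^*\sigma\,dW_0$, and hence

$$d\alpha=\frac{(u-\bar u)^*\sigma}{G}\Big[dW_0-\frac{\sigma^*(u_1-u_0)}G\,dt\Big].\tag{A.2}$$

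Consider the process

$$N(t)=(1-\alpha(t))v_0(t)+\alpha(t)v_1(t)+\int_0^t\big[(1-\alpha)U_1(s,c_0)+\alpha U_1(s,c_1)\big]\,ds.$$

By Itô's rule, $N-\int(u-\bar u)^*q\,dt$ is a local martingale before $\zeta$, where

$$q=\frac\sigma G\Big\{(v_1-v_0)\Big[\theta-\frac{\sigma^*(u_1-u_0)}G\Big]+\psi_1-\psi_0\Big\}.$$

The drift is affine in $u$, and $q$ does not depend on the third policy. This is why only the support function matters.

STEP 3. *Construction.* For $n>1/G(0)$, put

$$\rho_n=T\wedge\inf\Big\{t:\ G(t)\le\frac1n\ \text{ or }\ \int_0^t\|q\|\big(LG+\|u_1-u_0\|\big)\,ds\ge n\Big\}.$$

Then $\rho_n\uparrow\zeta\wedge T$, and $\rho_n=T$ eventually on $\{\zeta=\infty\}$. By Step 1 and uniform integrability,

$$\varepsilon_n\triangleq E\big[|v_1(\rho_n)-v_0(\rho_n)|\,1_{\{\rho_n<T\}}\big]\to0.\tag{A.3}$$

Fix $n$, an integer $m\ge1$, and a dense sequence in $A$. Starting from $x$, we construct a policy in stages. Suppose that a stage begins at a stopping time at which $\alpha=\beta\in(0,1)$. By concavity of $\delta(t,\cdot,-q)$,

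$$\sup_{a\in A}q^*\phi(t,X_0+\beta G,a)\ge q^*\big[(1-\beta)u_0+\beta u_1\big].$$

Let $a(t)$ be the first element of the dense sequence for which $q^*\phi(t,X_0+\beta G,a)$ is at least the right-hand side minus $1/m$. This control is progressively measurable and does not depend on the wealth during the stage.

With this control and the feedback (A.1), equation (8.2) is Lipschitz up to $\rho_n$, so it has a unique solution there. End the stage when $|\alpha-\beta|=1/m$, when $\alpha\in\{0,1\}$, or at $\rho_n$, whichever comes first. Throughout the stage, (8.1) gives

$$(u-\bar u)^*q\ge-\frac1m\Big[1+\|q\|\big(LG+\|u_1-u_0\|\big)\Big].\tag{A.4}$$

Start a new stage unless $\alpha\in\{0,1\}$ or $\rho_n$ has been reached. Since $\|u-\bar u\|\le2L(1+X_1)$, formula (A.2) shows that $\alpha$ has a limit at the supremum of the stage endpoints. There are therefore only finitely many stages, almost surely. Let $\tau\le\rho_n$ be the end of the last one.

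The process $N(\cdot\wedge\tau)$ is of class D, because $0\le\alpha\le1$. Localization and (A.4) yield

$$EN(\tau)\ge N(0)-(T+n)/m.\tag{A.5}$$

STEP 4. *Conclusion.* After $\tau$, follow $(a_1,c_1)$ if $\alpha(\tau)=1$, and follow $(a_0,c_0)$ otherwise. Then $X\ge X_0$ and $c\ge c_0\wedge c_1$ on $[0,T]$, so the policy is admissible.

Before $\tau$, concavity gives $U_1(t,c)\ge(1-\alpha)U_1(t,c_0)+\alpha U_1(t,c_1)$. If $\alpha(\tau)\in\{0,1\}$, the continuation utility at $\tau$ equals $[(1-\alpha)v_0+\alpha v_1](\tau)$. If $\tau=T$, it is at least this quantity, by concavity of $U_2$. In the remaining case $\tau=\rho_n<T$, and it is at least $v_0(\rho_n)$.

Combining these facts with (A.5), we obtain

$$V(x)\ge EN(\tau)-\varepsilon_n\ge(1-\alpha_0)v_0(0)+\alpha_0v_1(0)-\frac{T+n}m-\varepsilon_n .$$

Let $m\to\infty$, and then let $n\to\infty$ using (A.3). □
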